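# A short proof of the convergence rate of Wiener system identification with generalized orthonormal basis functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tiels and Schoukens identify a Wiener system by polynomial regression on generalized orthonormal basis functions (GOBFs), whose poles come from a weighted fit to the best linear approximation (BLA). Their main theorem gives an output error $O_p(N_F^{-n_{rep}/2})$, for $N_F$ excited frequencies and $n_{rep}$ repetitions of the poles. This paper gives a short, self-contained proof. The setting is theirs: stable rational dynamics of known order, a polynomial nonlinearity of known degree, and noise-free periodic data from a random-phase multisine. The regularity conditions are made explicit: neither the excited band nor the BLA gain vanishes, and the ratio of the weights to the input power is bounded in mean square. An example shows that the weights cannot be left unrestricted. The proof uses no Volterra series, likelihood asymptotics, root perturbation or inverse of the normal matrix, and it also covers repeated poles.

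## 1 Introduction

A Wiener system is a linear filter followed by a static nonlinearity. A Wiener-Schetzen model replaces it by a bank of filters followed by a multivariate polynomial, which can be fitted by linear regression. Tiels and Schoukens (2014) build the filter bank from GOBFs, with poles taken from an estimate of the BLA. Their Theorem 1 states that the output error is $O_p(N_F^{-n_{rep}/2})$.

Their proof combines four outside results:

1. the Volterra analysis of the BLA and the consistency of its parametric estimate (Schoukens, Dobrowiecki & Pintelon, 1998);
2. the asymptotics of maximum likelihood estimators (Pintelon & Schoukens, 2012);
3. the sensitivity of simple roots to coefficient errors (Guillaume, Schoukens & Pintelon, 1989);
4. the truncation bound for GOBF expansions (Heuberger, Van den Hof & Bosgra, 1995).

It then needs a bound on the inverse of the normal matrix of the regression. The survey of Schoukens and Tiels (2017) refers to this analysis, and we know of no other proof. Li, Lu, Mo and Chen (2025) give related rates for linear systems with preselected basis poles.

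This paper works with the denominator $A$ of the linear block and never with its roots. If $\hat A$ estimates $A$, a finite geometric series gives a model of the intermediate signal $x$ with error exactly $(1-A/\hat A)^{n_{rep}}x$. The regression does at least as well as this model in mean square. Since a time shift does not change the law of the experiment, the same rate holds at each sample. It remains to show that $\hat A-A=O_p(N_F^{-1/2})$, and this is done by differentiating with respect to the phases and comparing two values of the cost.

The paper contributes:

- a proof of the theorem in which the four outside results, and the matrix bound, are replaced by short arguments from textbook inequalities;
- explicit regularity conditions under which the theorem holds, for repeated poles as well.

These conditions are Assumptions 4 and 5. The first spells out the informal identifiability assumption of the original. The second restricts the weights. The original states no such restriction, but Section 4.2 shows that one is needed.

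The individual tools are known. The description of GOBFs by their common denominator is classical (Ninness & Gustafsson, 1997). So are variance bounds from a Poincaré inequality (Raginsky & Sason, 2013) and the "basic inequality" of least squares (van de Geer, 2000). The mean of the BLA estimate is a version of Bussgang's (1952) formula, obtained by leaving out one term as in Stein (1972). The symmetry argument is the one used in predictive inference under a group invariance (Dobriban & Yu, 2023).

Section 2 fixes the setting. Section 3 describes the procedure and proves the theorem. Section 4 gives two examples, and Section 5 concludes. Appendix A, which the proof does not use, treats validation data.

## 2 Setup

After some notation, this section describes the system, the input, the model and the BLA.

### 2.1 Notation

Limits are taken as $N_F\to\infty$, with $r=n_{rep}\ge0$ fixed. The letter $C$ denotes constants that do not depend on $N_F$ or on any time or frequency index. We write $Z=O_p(a)$ if $Z/a$ is bounded in probability.

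For an $N$-periodic signal, $\|w\|_p=(\frac1N\sum_{t=0}^{N-1}|w(t)|^p)^{1/p}$. For a function on the unit circle, $\|h\|_\infty$ is its maximum modulus, and $\|h\|_{\rm Lip}$ is $\|h\|_\infty$ plus the Lipschitz constant of $\omega\mapsto h(e^{j\omega})$.

For a stable proper filter, $\|H\|_*$ is the sum of the absolute values of its impulse response. This norm is submultiplicative, and $\|Hw\|_p\le\|H\|_*\|w\|_p$ by the triangle inequality.

### 2.2 The Wiener system

The system is $x=Gu$, $y=f(x)$.

**Assumption 1.** $G=B/A$, where $A$ and $B$ are coprime real polynomials in $z$ with $\deg B\le\deg A=n_p$. The order $n_p$ is known, and the roots of $A$ lie in $|z|<1$.

**Assumption 2.** $f$ is a real polynomial of known degree $Q$.

We take $n_p\ge1$, since the regression below fits a static system exactly.

### 2.3 Random-phase multisine excitation

**Assumption 3.** With $z_k=e^{j2\pi k/N}$ and $N_F\le N/2$, the input is
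$$
u(t)=\sum_{k=1}^{N_F}\left(U_kz_k^t+\overline{U_k}z_k^{-t}\right),\qquad U_k=\frac{\check U_k}{\sqrt{N_F}}e^{j\phi_k}.
$$
The amplitudes are deterministic, with $0<\check U_k\le C$. The phases are independent and uniform on $[0,2\pi)$. All signals are in periodic steady state, and one period $t=0,\dots,N-1$ is observed.

Three properties of the phases are used. First, the *shift* $\phi_k\mapsto\phi_k+2\pi k/N$ preserves their joint law and replaces $u(t)$ by $u(t+1)$.

Second, expanding the power gives Khintchine's inequality for integers $q\ge1$:
$$
\mathbb E\Big|\sum_k a_ke^{j\phi_k}\Big|^{2q}\le q!\,\Big(\sum_k|a_k|^2\Big)^q. \tag{1}
$$
In particular, each moment of $x(t)$ is bounded.

Third, a trigonometric polynomial $Z=\sum_\nu Z_\nu e^{j\nu\cdot\phi}$ satisfies the Poincaré inequality
$$
\operatorname{Var}Z=\sum_{\nu\ne0}|Z_\nu|^2\le\sum_\nu|\nu|^2|Z_\nu|^2=\mathbb E|\nabla Z|^2, \tag{2}
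$$
where $\nabla$ has components $\partial_l=\partial/\partial\phi_l$.

### 2.4 The Wiener-Schetzen model

Call a real polynomial $\hat A$ *stable* if it has degree $n_p$ and its roots lie in $|z|<1$. Repeat these roots $r$ times to obtain $\xi_1,\dots,\xi_n$, with $n=rn_p$. The GOBFs are
$$
F_0=1,\qquad F_l(z)=\frac{\sqrt{1-|\xi_l|^2}}{z-\xi_l}\prod_{i<l}\frac{1-\overline{\xi_i}z}{z-\xi_i}\quad(1\le l\le n).
$$
Each $F_l$ adds one pole to those of its predecessor, counting multiplicity, so the $F_l$ are linearly independent. Counting dimensions gives
$$
\operatorname{span}\{F_0,\dots,F_n\}=\{P/\hat A^{r}:\deg P\le n\}. \tag{3}
$$

The model output is $g(x_0,\dots,x_n)$, where $x_l=F_lu$ and $g$ is a polynomial of total degree at most $Q$. Complex coefficients are allowed when the $F_l$ are complex. A real basis of (3) gives the same fitted output.

### 2.5 The best linear approximation

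Put $c=\mathbb Ef'(x(0))$. Equation (8) below shows that the BLA is asymptotically $cG$.

**Assumption 4 (identifiability).** For large $N_F$, both $|c|$ and $N_F/N$ are bounded away from zero.

Both parts are necessary for identifiability in the limit. If $c\to0$, a zero numerator fits the limiting BLA with any denominator. If $N_F/N\to0$, the excited band shrinks to the point $z=1$.

**Remark 1.** The original also assumes a convergent Volterra series and a non-even $f$. Neither is needed separately here. Non-evenness alone would not give $c\ne0$, as $G=1/z$, $\check U_k=1$, $f(x)=x^3-6x$ shows.

## 3 Identification procedure (no output noise)

The procedure has three steps:

1. Fit a rational model to the measured frequency response.
2. Form the GOBFs from its denominator.
3. Fit the polynomial $g$ by least squares.

Each is analyzed in turn.

### 3.1 Identify the BLA and its denominator

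#### 3.1.1 Nonparametric and parametric BLA

Let $Y_k=\frac1N\sum_ty(t)z_k^{-t}$. The nonparametric estimate $\hat G_{BLA}(z_k)$ is the ratio of the discrete Fourier transforms of $y$ and $u$. It equals $Y_k/U_k$ for $k<N/2$.

Let $W(k)>0$ be deterministic weights. Their scale does not affect the fit, so we give them average one. Put
$$
\langle h_1,h_2\rangle=\frac1{N_F}\sum_{k=1}^{N_F}W(k)h_1(z_k)\overline{h_2(z_k)},\qquad\|h\|_W^2=\langle h,h\rangle .
$$

**Assumption 5.** $\frac1{N_F}\sum_k\big(W(k)/\check U_k^2\big)^2\le C$.

This holds for bounded weights and amplitudes bounded away from zero, as in the multisine example of the original. It also holds for $W(k)\propto\check U_k^2$, provided the total input power stays away from zero.

The parametric estimate $\hat B/\hat A$ minimizes $\|\hat G_{BLA}-G_M\|_W$ over the real models
$$
G_M=\frac{b_0+\dots+b_{n_b}z^{-n_b}}{a_0+\dots+a_{n_p}z^{-n_p}},
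$$
where $n_b\le n_p$ is large enough to represent $G$. No stability constraint is imposed. We regard $\hat A$ and $\hat B$ as polynomials in $z$ of degree at most $n_p$. The fractions $B/A$ and $\hat B/\hat A$ are scaled so that $\|A\|_\infty=\|\hat A\|_\infty=1$, with nonnegative coefficients of $z^{n_p}$ in $A$ and $\hat A$.

Only two properties of the estimate are used: it is a measurable function of $\hat G_{BLA}$, and its cost does not exceed that of $cG$.

The distortion $S=\hat G_{BLA}-cG$ need not be small at any one frequency. The first lemma shows that its averages are small.

**Lemma 1.** *Under Assumptions 1–3 and 5,*
$$
\mu:=\frac1{N_F}\sum_kW(k)^2|S(z_k)|^4=O_p(1),\qquad
\sigma:=\sup_{\|h\|_{\rm Lip}\le1}|\langle S,h\rangle|=O_p(N_F^{-1/2}).
$$

**Proof.** We first use the value $Y_k/U_k$ at every excited frequency, and correct for $k=N/2$ at the end.

The signal $\partial_lx$ is a sinusoid at frequency $l$ with amplitude $O(N_F^{-1/2})$. These signals are mutually orthogonal, and $\partial_ly=f'(x)\partial_lx$. For every signal $v$, Bessel's inequality therefore gives
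$$
\sum_l\Big|\frac1N\sum_tv(t)\,\partial_ly(t)\Big|^2\le\frac C{N_F}\|vf'(x)\|_2^2. \tag{4}
$$

*One frequency.* Taking $v(t)=z_k^{-t}$ in (4) and using (1) gives $\mathbb E|\nabla Y_k|^4\le CN_F^{-2}$. The shift multiplies $Y_k$ by $z_k\ne1$, so $\mathbb EY_k=0$. Apply (2) to $|Y_k|^2$ and then to $Y_k$:
$$
\mathbb E|Y_k|^4\le(\mathbb E|\nabla Y_k|^2)^2+4\,\mathbb E\big[|Y_k|^2|\nabla Y_k|^2\big]\le9\,\mathbb E|\nabla Y_k|^4+\tfrac12\mathbb E|Y_k|^4 .
$$
Hence
$$
\mathbb E|Y_k|^4\le CN_F^{-2}. \tag{5}
$$
It follows that $\mathbb E|S(z_k)|^4\le C\check U_k^{-4}$, and $\mathbb E\mu\le C$ by Assumption 5.

*Variance of an average.* For $m\in\mathbb Z$, write
$$
T=\langle\hat G_{BLA},z^m\rangle=\sum_kV_kY_k,\qquad V_k=\frac{W(k)z_k^{-m}}{N_FU_k}. \tag{6}
$$
The moduli $|V_k|$ are deterministic, and $\sum_k|V_k|^2\le C$ by Assumption 5. So $v(t)=\sum_kV_kz_k^{-t}$ has bounded moments, by (1). Since
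$$
\partial_lT=\frac1N\sum_tv(t)\,\partial_ly(t)-jV_lY_l,
$$
the bounds (2), (4) and (5) give
$$
\operatorname{Var}T\le C/N_F . \tag{7}
$$

*Mean.* Shift invariance gives $\mathbb E[Y_k/U_k]=\mathbb E[f(x(0))/U_k]$. Write $x(0)=x'+s$, where $s=2\operatorname{Re}(G(z_k)U_k)$ and $x'$ is independent of $\phi_k$. Then
$$
f(x(0))=f(x')+f'(x')s+O\big(|U_k|^2(1+|x'|)^Q\big).
$$
As $\mathbb E[1/U_k]=0$ and $\mathbb E[s/U_k]=G(z_k)$,
$$
\mathbb E[Y_k/U_k]=G(z_k)\,\mathbb Ef'(x')+O(|U_k|)=cG(z_k)+O(N_F^{-1/2}). \tag{8}
$$

*Conclusion.* By (7) and (8), $\mathbb E|\langle S,z^m\rangle|^2\le C/N_F$ for all $m$. If $\|h\|_{\rm Lip}\le1$, its Fourier coefficients satisfy $\sum_m(1+m^2)|h_m|^2\le1$ by Parseval's identity. Cauchy–Schwarz then gives
$$
\mathbb E\sigma^2\le\sum_{m\in\mathbb Z}\frac{\mathbb E|\langle S,z^m\rangle|^2}{1+m^2}\le\frac C{N_F}.
$$

Finally, if $k=N/2$ is excited, the actual value of $\hat G_{BLA}(z_k)$ is $Y_k/U_k$ times $e^{j\phi_k}/(2\cos\phi_k)=O_p(1)$. This changes $\mu$ by $O_p(1)$, and $\sigma$ by at most $O_p(1)|V_kY_k|=O_p(N_F^{-1/2})$. ∎

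#### 3.1.2 Denominator estimate

A polynomial can be small at only a few frequencies. Fix $d\ge1$, let $\deg P\le d$ with $\|P\|_\infty=1$, and put $J=\{k\le N_F:|P(z_k)|<\eta\}$. If $|J|>d$, then $d+1$ of these points $z_k$ have mutual distances at least $2|J|/(dN)$. Lagrange interpolation at these points gives $1\le(d+1)\eta(dN/|J|)^d$. Since $N\le CN_F$,
$$
|J|/N_F\le C\eta^{1/d}+d/N_F . \tag{9}
$$

By Cauchy–Schwarz and Assumption 5, the share of the total weight carried by $J$ is at most $C(|J|/N_F)^{1/2}$. For a small fixed $\eta$ and large $N_F$, this share is at most $1/2$, so $\|P\|_W^2\ge\eta^2/2$. Thus, for large $N_F$,
$$
\|P\|_\infty\le C\|P\|_W\qquad\text{whenever }\deg P\le d. \tag{10}
$$

**Lemma 2.** *Under Assumptions 1–5, $\|\hat A-A\|_\infty=O_p(N_F^{-1/2})$.*

**Proof.** Put $D=\hat B/\hat A-cG$ and $P=A\hat AD=A\hat B-cB\hat A$. Write $\hat A=\lambda A+R$ with $\deg R<n_p$. The chosen scaling gives $|\lambda-1|\le\|R\|_\infty$.

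Modulo $A$, we have $P\equiv-cBR$, and $B$ is invertible by coprimeness. So $cR$ is a fixed linear function of $P$. Using $|c|\ge1/C$, then (10) and $|A\hat A|\le1$, we get
$$
\|\hat A-A\|_\infty\le2\|R\|_\infty\le C\|P\|_\infty,\qquad\|P\|_\infty\le C\|D\|_W . \tag{11}
$$

The estimate costs no more than $cG$, that is, $\|S-D\|_W\le\|S\|_W$. Hence $\|D\|_W^2\le2|\langle S,D\rangle|$.

To apply Lemma 1, we damp $D$ where $\hat A$ is small. For $\eta>0$, put
$$
h=D\min\big(1,|\hat A|^2/\eta^2\big)=\frac{P\,\overline{\hat A}}{A\max(|\hat A|,\eta)^2},\qquad J=\{k\le N_F:|\hat A(z_k)|<\eta\}.
$$
The polynomials have bounded degree and the denominator is bounded away from zero. So $\|h\|_{\rm Lip}\le C_\eta\|P\|_\infty$, with $C_\eta$ deterministic. Also, $|D-h|\le|D|\mathbf 1_J$ at the excited frequencies. Therefore
$$
\|D\|_W^2\le2C_\eta\sigma\|P\|_\infty+2\|S\mathbf 1_J\|_W\|D\|_W .
$$
Cauchy–Schwarz gives $\|S\mathbf 1_J\|_W^4\le\mu|J|/N_F$. Together with (11), this yields
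$$
\|\hat A-A\|_\infty\le CC_\eta\,\sigma+C\big(\mu|J|/N_F\big)^{1/4}. \tag{12}
$$

Let $N_F\to\infty$ and then $\eta\to0$. By Lemma 1 and (9), the bound (12) shows that $\hat A\to A$ in probability.

Now fix $\eta=\frac12\min_{|z|=1}|A(z)|$. Then $J$ is empty with probability tending to one, and only the term in $\sigma$ remains in (12). ∎

### 3.2 Construct the GOBFs

The GOBFs are formed from $\hat A$. The next lemma is the source of the exponent $r$.

**Lemma 3.** *Under Assumptions 1–5, $\hat A$ is stable with probability tending to one. On that event there is a real signal $\tilde x\in\operatorname{span}\{x_0,\dots,x_n\}$ with $\|x-\tilde x\|_{2Q}=O_p(N_F^{-r/2})$.*

**Proof.** Put $\Delta=(\hat A-A)/A$. This filter lies in a fixed finite-dimensional space of stable proper filters, so $\|\Delta\|_*\le C\|\hat A-A\|_\infty=O_p(N_F^{-1/2})$.

Suppose $\|\Delta\|_*\le1/2$. Then $\hat A/A=1+\Delta$ has no zero in $|z|\ge1$ or at infinity, so $\hat A$ is stable. Moreover,
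$$
H:=1-\frac A{\hat A}=\Delta-\Delta^2+\cdots\qquad\text{satisfies}\qquad\|H\|_*\le2\|\Delta\|_* .
$$
Since $G(1-H)=B/\hat A$,
$$
\tilde G:=G(1-H^r)=\frac B{\hat A}\big(1+H+\dots+H^{r-1}\big). \tag{13}
$$
The right-hand side is proper with denominator $\hat A^r$, so it lies in the span (3). Take $\tilde x=\tilde Gu$. Then $x-\tilde x=H^rx$, and by (1),
$$
\|x-\tilde x\|_{2Q}\le\|H\|_*^r\,\|x\|_{2Q}=O_p(N_F^{-r/2}).\qquad∎
$$

### 3.3 Estimate the multivariate polynomial

The estimated output $\hat y$ is the least-squares fit to $y$ among the signals $g(x_0,\dots,x_n)$ with $\deg g\le Q$. It is an orthogonal projection, so it is unique whatever the rank of the regression matrix. If $\hat A$ is not stable, we set $\hat y=0$.

**Theorem 1** (Tiels & Schoukens, 2014). *Under Assumptions 1–5, for every fixed $n_{rep}$ and every sample $t$ of the data record,*
$$
\hat y(t)-y(t)=O_p\big(N_F^{-n_{rep}/2}\big).
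$$
*The constants do not depend on $t$.*

**Proof.** Put $\varepsilon=\hat y-y$. When $\hat A$ is stable, $f(\tilde x)$ is one of the candidates in the regression. Hölder's inequality, (1) and Lemma 3 give
$$
\|\varepsilon\|_2\le\|f(\tilde x)-f(x)\|_2\le C\|\tilde x-x\|_{2Q}\big(1+\|x\|_{2Q}+\|\tilde x\|_{2Q}\big)^{Q-1}=O_p(N_F^{-r/2}). \tag{14}
$$

The shift multiplies the Fourier transforms of both $u$ and $y$ by $z_k$. It therefore leaves $\hat G_{BLA}$, $\hat A$ and the GOBFs unchanged. It advances $y$ and all regressors by one sample, and hence $\varepsilon$ as well. So the law of $(\varepsilon(t),\|\varepsilon\|_2)$ does not depend on $t$, and for every $L>0$,
$$
\Pr\big(|\varepsilon(t)|>L\|\varepsilon\|_2\big)=\mathbb E\,\frac{\#\{0\le s<N:|\varepsilon(s)|>L\|\varepsilon\|_2\}}N\le\frac1{L^2}. \tag{15}
$$
The theorem follows from (14) and (15). ∎

## 4 Illustration

The first example shows why it helps to avoid the roots. The second shows that the weights must be restricted.

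### 4.1 Example 1: a double pole

Let $G=1/z^2$, and let $\hat A$ be proportional to $z^2-\delta$ with $0<\delta<1$. The poles are wrong by $\sqrt\delta$, so no first-order sensitivity bound holds for them. The identity (13) still applies, with $H=-\delta/(z^2-\delta)$. It gives $\|x-\tilde x\|_p\le(\delta/(1-\delta))^r\|x\|_p$, which is the same order as for distinct poles.

### 4.2 Example 2: concentrated weights

Take $G=1/(1-z^{-1}/2)$, $f(x)=x+x^2$, $\check U_k=1$ and $N=4N_F$. Then $c=1$, and Assumptions 1–4 hold. Fit the model with $n_b=0$. Before normalization, give weight $1$ to $k=N_F$, where $z_k=j$, and weight $N_F^{-2}$ to every other frequency.

With $X_l=G(z_l)U_l$,
$$
\hat G_{BLA}(j)=G(j)+\frac1{U_{N_F}}\sum_{l=1}^{N_F-1}X_lX_{N_F-l}.
$$
Distinct pairs $\{l,N_F-l\}$ contribute independent terms with uniform phases and moduli of exact order $N_F^{-1/2}$. By the central limit theorem, $\hat G_{BLA}(j)$ tends in law to a nondegenerate complex Gaussian $\zeta$.

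A real model $b/(1-pz^{-1})$ with value $\zeta$ at $z=j$ has its pole at $p=-\operatorname{Im}\zeta/\operatorname{Re}\zeta$, and $|p|\ne1$ almost surely. The model that interpolates $\hat G_{BLA}(j)$ is thus $O_p(1)$ on the unit circle. By (5), its weighted sum of squared errors is $O_p(1/N_F)$.

The minimizer must therefore also match $\hat G_{BLA}(j)$ in the limit, so its pole tends in law to $-\operatorname{Im}\zeta/\operatorname{Re}\zeta$. With probability bounded away from zero, this pole lies outside the unit disc and the GOBFs do not exist. Assumption 5 cannot be dropped, although we do not claim that it is the weakest possible condition.

## 5 Conclusion

For noise-free multisine data, and under the explicit identifiability and weight conditions above, the rate of Tiels and Schoukens has an elementary proof. The estimated denominator is accurate to order $N_F^{-1/2}$. A geometric series raises this error to the power $n_{rep}$. Projection and shift invariance carry the resulting bound to each output sample.

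## A Coefficients and validation data

Like the original, Theorem 1 concerns the record used for the fit. The rate extends to the coefficients and to new data, and only here is the normal matrix needed.

Use the real basis $z^l/\hat A^r$ ($0\le l\le n$) of (3). Let $\hat\beta$ and $\tilde\beta$ be the coefficients of the fitted polynomial and of $f(\tilde x)$ in the corresponding monomials.

**Proposition 1.** *Under Assumptions 1–5, $\hat\beta-\tilde\beta=O_p(N_F^{-r/2})$. The output error is also $O_p(N_F^{-r/2})$ at each sample of an independent multisine that satisfies Assumption 3, with its own period and number of frequencies.*

**Proof.** Let $\hat M$ be the normal matrix divided by $N$, and let $M$ be the same matrix with $A$ in place of $\hat A$. Since $1/\hat A^r=(1-H)^r/A^r$, Hölder's inequality gives $\hat M-M\to0$ in probability.

Each entry of $M$ is the time average of a fixed polynomial in the signals $(z^l/A^r)u$. The chain rule, the argument for (4), and (2) show that its variance is $O(1/N_F)$.

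The mean $\mathbb EM$ is a moment matrix of the vector $\big((z^l/A^r)u(0)\big)_l$. For real $P$ with $\deg P\le n$, (10) and Assumption 5 give
$$
\|P\|_\infty^4\le C\|P\|_W^4\le\frac C{N_F}\sum_k\check U_k^4|P(z_k)|^4\le C\|P\|_\infty^2\operatorname{Var}\big[(P/A^r)u(0)\big].
$$
So the covariance of this vector is uniformly positive definite.

The vector is a sum of independent terms of size $O(N_F^{-1/2})$. By the central limit theorem and (1), every subsequence has a further subsequence along which it converges, with all moments, to a nondegenerate Gaussian. A nonzero polynomial of such a Gaussian has positive mean square. Hence the least eigenvalue of $\mathbb EM$ is bounded away from zero for large $N_F$. The same holds for $\hat M$ with probability tending to one.

By (14), $\|\hat y-f(\tilde x)\|_2=O_p(N_F^{-r/2})$, and the bound on $\hat\beta-\tilde\beta$ follows.

On a new input $u'$, the model output is $f(\tilde Gu')$ plus the regressors weighted by $\hat\beta-\tilde\beta$. These regressors have $\|\cdot\|_2$-norm $O_p(1)$. The estimates in Lemma 3 and (14) apply unchanged to $f(\tilde Gu')-f(Gu')$. So the root-mean-square error is $O_p(N_F^{-r/2})$. Shifting $u'$ alone gives (15) for the new record, which completes the proof. ∎
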